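\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ot}{{\widetilde{\mathcal{O}}}}
\newcommand{\Oh}{{\widehat{\mathcal{O}}}}
\newcommand{\Xt}{{\widetilde{X}}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Nh}{\widehat{N}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\hh}{\widehat{\mathfrak{h}}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fa}{\mathfrak{a}}
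\newcommand{\ft}{\mathfrak{t}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\sym}{\mathfrak{sym}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Ort}{\mathrm{O}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Mat}{\mathrm{M}_n(\R)}
\newcommand{\W}{\mathrm{W}_2}
\newcommand{\dH}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\wmax}{\omega_{\max}}
\DeclareMathOperator{\Rig}{Rig}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\reach}{reach}

\begin{document}

\begin{center}
{\Large A short proof of the consistency of LieDetect}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
The algorithm \texttt{LieDetect} of Ennes and Tinarrage estimates a representation of a compact Lie group from a point cloud lying near one of its orbits. Their main theorem says that it finds the right representation type, and bounds its error in the Hausdorff and Wasserstein distances. We give a short, self-contained proof of this theorem, for all compact Lie groups, with fewer smallness hypotheses and with the same or smaller constants. Three points of the original statement have to be made precise, and we list them. The main tool is an integration by parts, which shows that the velocity of a symmetry is almost an eigenvector of the local covariance matrix.

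\paragraph{Keywords.}
Orbits of compact Lie groups $\cdot$ Local PCA $\cdot$ Wasserstein stability $\cdot$ Rigidity of subalgebras

\paragraph{MSC2020 codes.}
68U05 $\cdot$ 49Q22 $\cdot$ 22C05 $\cdot$ 15B30

\section{Introduction}

Many datasets arise by applying a continuous family of linear maps to a single object, as with the translates of a periodic signal or the rotations of a solid body. When these maps form a compact Lie group, the data lie near an orbit of a representation. One would then like to recover both the representation and the orbit from the points alone.

Ennes and Tinarrage \cite{ET} designed \texttt{LieDetect} for this task. It normalizes the point cloud, estimates its infinitesimal symmetries, selects the Lie algebra of a representation that fits them best, and exponentiates. To prove it correct, one has to control tangent spaces estimated from noisy data. One also has to pass from nearby Lie algebras to nearby groups, and this is not automatic.

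\begin{example}\label{ex:circles}
Let $\SO(2)$ act on $\mathbb{C}^2$ with weights $(1,1)$, and then with weights $(w,w-1)$. The two Lie algebras make an angle of order $1/w$. Yet the first orbit of the point $(1,1)$ stays on the diagonal, while the second passes through $(1,-1)$ or $(-1,1)$. An estimate of the Lie algebra is therefore useful only if its error is small compared with $1/w$.
\end{example}

\paragraph{Our contributions and related work.}
We give a new proof of the main theorem of \cite[Section 5.4]{ET}, stated here as Theorem \ref{th:main}. As far as we know, the only earlier proof is the original one. It is developed over close to thirty pages and imports three estimates on local covariance matrices from \cite{T}. We use no result of either paper. This independence matters, because some of the intermediate steps need repair. For instance, the first lemma of \cite[Section 5.1.1]{ET} fails for Dirac masses at $1$ and $1+t$, where it would give $2t+t^2\leq t^2$. Also, the bound on exponentials in \cite[Section 5.3.3]{ET} is stated for integer spectra but applied to matrices of norm one.

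We read the theorem with the following three conventions, which Remark \ref{rem:conventions} discusses.
\begin{enumerate}\itemsep0pt
\item[(a)] The spectral gap $\lambda$ is that of the orthonormalized orbit, as in the original proof.
\item[(b)] The list searched by the algorithm contains a correct answer. The conclusion implies this.
\item[(c)] The two-sided Hausdorff bound concerns connected orbits. It is false otherwise.
\end{enumerate}

The operator at the heart of the algorithm, \texttt{LiePCA}, is due to Cahill, Mixon and Parshall \cite{CMP}, who analyze it with exact tangent spaces. The estimation of tangent spaces by local PCA is studied in \cite{ALZ,LON,T}, by comparing a small piece of the manifold with a flat disk. Montgomery and Zippin \cite{MZ} proved that a subgroup of a Lie group lying close to a compact subgroup is conjugate into it. We need an explicit form of this fact, and obtain it by the averaging method of Grove, Karcher and Ruh \cite{GKR}; see also \cite{C}.

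\paragraph{Technical aspects.}
Three observations shorten the proof. First, dimension reduction and orthonormalization together apply one Lipschitz function to the singular values of the data, so they can be treated at once. Second, integration by parts gives exact identities for the local covariance matrix, and no comparison with a flat disk is needed. Along a symmetry, the resulting error does not even depend on the reach. Third, the difficulty in Example \ref{ex:circles} pays for itself. Weights of size $w$ give a group of diameter $O(w)$, but they force the rigidity constant in the hypothesis of the theorem to be $O(1/w^2)$.

The remaining devices are known: the Lipschitz estimate for singular values \cite{ACP}, the monotonicity formula \cite{S}, the Davis--Kahan argument \cite{DK}, Hunt's critical point argument \cite{H} and Babai's rounding \cite{B}. Each takes a few lines, and we prove it where it is used. As in \cite{ET,T}, we split a transport plan into short and long moves. Beyond textbook material, for which see \cite{BtD}, we quote only the two inequalities \eqref{eq:reach} on the reach.

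\paragraph{Outline.}
Section \ref{sec:prelim} fixes notation and Section \ref{sec:algo} recalls the algorithm. Section \ref{sec:proof} follows its steps in order and ends with the theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matrices and subspaces}

We write $|\cdot|$ for the norm of vectors, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\Pi[E]$ for the orthogonal projection on a subspace $E$. Conjugations are by $\Ort(n)$ unless we say otherwise. For subspaces $E,F\subset\Mat$, with $(A_i)$ an orthonormal basis of $E$, put
\[
\Delta(E|F)=\big\|\Pi[F^\bot]\Pi[E]\big\|=\Big(\sum_i\dist(A_i,F)^2\Big)^{1/2}.
\]
On subspaces of a fixed dimension this is a metric, since it equals $\|\Pi[E]-\Pi[F]\|/\sqrt2$.

Let $A,B,A_1,\dots,A_j$ be skew-symmetric. Differentiating $e^{tA}e^{(1-t)B}$ once, and $e^{tA_1}\cdots e^{tA_j}$ twice, gives
\begin{equation}\label{eq:exp}
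\|e^A-e^B\|\leq\|A-B\|,\qquad
\Big\|e^{A_1}\cdots e^{A_j}-I-\sum_iA_i\Big\|\leq\frac12\Big(\sum_i\|A_i\|\Big)^2.
\end{equation}

\subsection{Orthonormalized orbits}

Let $G$ be a compact Lie group of dimension $d$, with Lie algebra $\g$. Let $\phi\colon G\to\GL_n(\R)$ be an almost-faithful representation, that is, one with finite kernel, and let $\O$ be an orbit of dimension $l\geq1$. Its uniform measure $\mu_\O$ is the unique $G$-invariant probability measure on it. The covariance matrix of a measure $\nu$ is $\Sigma[\nu]=\int xx^\top\dd\nu(x)$, and $\smin^2,\smax^2$ denote the extreme nonzero eigenvalues of $\Sigma[\mu_\O]$.

Let $V$ be the span of $\O$, $m=\dim V$ and $\Pi=\Pi[V]$. With $+$ denoting the pseudo-inverse, put $M=\sqrt{\Sigma[\mu_\O]^+}$. The \emph{orthonormalized orbit} is $\Ot=M\O$, and $\mu=\mu_\Ot$ is the image of $\mu_\O$ under $M$. Since $\Sigma[\mu]=\Pi$, every matrix $A$ satisfies
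\begin{equation}\label{eq:isotropy}
\int|Ay|^2\,\dd\mu(y)=\|A\Pi\|^2\leq\|A\|^2.
\end{equation}
The automorphisms of $V$ that preserve $\Ot$ form a compact group. This group has an invariant probability measure on $\Ot$, which is $G$-invariant and hence equal to $\mu$. It therefore preserves $\Sigma[\mu]$, so it acts orthogonally on $V$. It follows that $\mu$ is the normalized volume of $\Ot$, that $|y|=\sqrt m$ on $\Ot$, and that $m\geq2$.

\paragraph{Symmetries.}
Let $T_y$ and $N_y$ be the projections on the tangent and normal spaces of $\Ot$ at $y$. The invertible matrices that preserve $\Ot$ form a group with Lie algebra
\[
\fk=\sym(\Ot)=\{A\in\Mat\mid N_yAy=0\text{ for all }y\in\Ot\}.
\]
It is conjugate under $\GL_n(\R)$ to the algebra $\sym(\O)$, defined in the same way. The orthogonal matrices that preserve $\Ot$ form a compact group $S$, which is transitive on $\Ot$ and has Lie algebra $\s=\fk\cap\so(n)$. By the previous paragraph, $B\in\fk$ implies $B\Pi\in\s$. Moreover,
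\begin{equation}\label{eq:skew}
\dist(A,\s)\leq\sqrt2\,\dist(A,\fk)\qquad\text{for }A\in\so(n).
\end{equation}
Indeed, for $B\in\fk$, the matrix $B'=B\Pi+(I-\Pi)A(I-\Pi)$ is in $\s$. The difference $A-B'$ is skew-symmetric and its diagonal block on $V^\bot$ vanishes, so $\|A-B'\|^2\leq2\|(A-B)\Pi\|^2$.

The \emph{ideal \texttt{LiePCA} operator} is $\Lambda_\Ot(A)=\int N_yA\,\Pi[\R y]\,\dd\mu(y)$. It satisfies
\begin{equation}\label{eq:ideal}
\langle\Lambda_\Ot(A),B\rangle=\frac1m\int\langle N_yAy,N_yBy\rangle\,\dd\mu(y),
\end{equation}
so it is positive semi-definite with kernel $\fk$. Let $\lambda$ be its smallest nonzero eigenvalue. By \eqref{eq:isotropy}, $\lambda\leq1/m\leq1/2$.

\paragraph{Reach.}
Put $\tau=\min(1,\reach(\Ot))$. For all $y,z\in\Ot$ we have
\begin{equation}\label{eq:reach}
|N_y(z-y)|\leq\frac{|z-y|^2}{2\tau},\qquad\|T_z-T_y\|_\op\leq\frac{|z-y|}{\tau},
\end{equation}
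by \cite[Theorem 4.18]{F} and \cite[Corollary 3]{BLW} respectively. The first inequality bounds the curvature of geodesics by $1/\tau$. Hence the mean curvature vector $\kappa(z)$, which is the trace of the second fundamental form, is a normal vector of length at most $l/\tau$.

\subsection{Height and rigidity}

A skew-symmetric matrix is \emph{integral} if its eigenvalues lie in $i\mathbb{Z}$. A subalgebra of $\so(n)$ is \emph{closed} if it is the Lie algebra of a compact subgroup of $\Ort(n)$. Its \emph{height} is the least integer $w$ such that it is spanned by integral matrices of operator norm at most $w$. Height is invariant under conjugation. Having height at most $\wmax$ is the condition on spectra used in \cite{ET}.

Fix a positive integer $\wmax$. A \emph{candidate} for $G$ is a subalgebra $\dd\phi'(\g)$ of height at most $\wmax$, where $\phi'\colon G\to\SO(n)$ is almost-faithful. The \emph{rigidity constant} of \cite{ET} is
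\[
\Rig(G,n,\wmax)=\inf\Delta(\h|\fa)^2,
\]
where $\h$ is a candidate for $G$, and $\fa$ is a closed subalgebra of height at most $\wmax$ that contains no conjugate of $\h$. If a candidate exists, the choice $\fa=0$ shows that $\Rig(G,n,\wmax)\leq\dim G$.

\section{Description of the algorithm}\label{sec:algo}

\begin{center}\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Model.} The group $G$ and the dimension $l$ are known, while $\phi$ and $\O$ are not. We observe a finite set $X\subset\R^n$, with empirical measure $\mu_X$. The integer $\wmax$ is such that some candidate for $G$ is contained in $\sym(\Ot)$.
\end{minipage}}\end{center}

Given $\epsilon,r>0$, \texttt{LieDetect} runs as follows. The scalar normalizations in Step 2 have no effect on the output. As in \cite{ET}, all minimizations are taken to be exact.

\begin{description}
\item[Step 1.] Let $\Pi^{>\epsilon}$ be the projection on the eigenspaces of $\Sigma[\mu_X]$ with eigenvalue greater than $\epsilon$. Put $\Mh=\sqrt{\Sigma[\mu_X]^+}\,\Pi^{>\epsilon}$, and let $\Xt$ and $\mu_\Xt$ be the images of $X$ and $\mu_X$ under $\Mh$.

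\item[Step 2.] For $x\in\Xt$, let $I-\Nh_x$ be the projection on $l$ top eigenvectors of
\[
\Ch_x=\int_{|z-x|\leq r}(z-x)(z-x)^\top\dd\mu_\Xt(z).
\]
Form the \texttt{LiePCA} operator $\Lambda(A)=\int\Nh_xA\,\Pi[\R x]\,\dd\mu_\Xt(x)$.

\item[Step 3.] Choose a candidate $\hh=\dd\widehat\phi(\g)$ that minimizes $\|\Lambda\Pi[\hh]\|^2=\sum_i\|\Lambda(A_i)\|^2$, where $(A_i)$ is an orthonormal basis of $\hh$.

\item[Step 3'.] Alternatively, let $E'$ be spanned by the skew-symmetric parts of $d$ bottom eigenvectors of $\Lambda$, and choose a candidate $\hh=\dd\widehat\phi(\g)$ that minimizes $\|\Pi[\hh]-\Pi[E']\|$.

\item[Step 4.] Let $\Hh=\exp(\hh)$, a compact connected group. Return the orbit $\Oh_x=\Hh\Mh x$ for some $x\in X$, and the measure $\mu_\Oh$ obtained by averaging $\mu_\Xt$ over $\Hh$.
\end{description}

Following \cite{ET}, we consider two settings. In the \emph{general case}, nothing more is assumed, Step 3 is used, and we put $R=\Rig(\SO(2),n,\wmax)$. In the \emph{transitive case}, we assume $\dim\sym(\O)=d$, allow Step 3 or Step 3', and put $R=\Rig(G,n,\wmax)$. In both cases $R\leq d$. In the transitive case, a comparison of dimensions shows that $\fk=\s$ is itself a candidate. Then $m=n$, because the symmetric matrix $I-\Pi$ belongs to $\fk$.

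\section{Theoretical guarantees}\label{sec:proof}

We write $\W$ for the $2$-Wasserstein distance, $\dH(A|B)=\sup_{a\in A}\dist(a,B)$ for the one-sided Hausdorff distance, and $\dH(A,B)$ for the two-sided one. Let $\mathbb{V}$ be the variance of the norm under $\mu_\O$. The constants of \cite{ET} are
\begin{gather*}
\omega=\frac{\W(\mu_\O,\mu_X)}{\smin},\qquad
\upsilon=\frac{\sqrt{\mathbb{V}}}{\smin},\qquad
\widetilde\omega=4(n+1)^{3/2}\,\frac{\smax^3}{\smin^3}\,\big(\omega(\upsilon+\omega)\big)^{1/2},\\
\rho=16l(l+2)6^l\,\frac{\max(\vol(\Ot),\vol(\Ot)^{-1})}{\tau},\qquad
\gamma=\frac{\lambda^2R}{2^{11/2}d\rho}.
\end{gather*}
We abbreviate
\[
\theta=\Big(\frac{\widetilde\omega}{r^{l+1}}\Big)^{1/2},\qquad\zeta=r+4\theta,\qquad b=\frac{2^{9/4}(d\rho\zeta)^{1/2}}{\lambda}.
\]
The main error term in the theorem will be $\sqrt n\,b$. In Sections \ref{subsec:pca} to \ref{subsec:min}, we assume only the Model and
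\begin{equation}\label{eq:hyp}
b^2\leq R,\qquad\omega^2\smin^2<\epsilon\leq\smin^2/2.
\end{equation}
Note that $\rho\geq288\,l^2\max(1,\vol(\Ot))/\tau$ and $\widetilde\omega\geq4m\omega$. As $R\leq d$, we deduce from \eqref{eq:hyp} that
\begin{equation}\label{eq:small}
\rho\zeta\leq2^{-9/2}\lambda^2\leq\frac1{90},\qquad r\leq\frac{10^{-4}\tau}{l^2},\qquad\theta\leq\frac{10^{-5}}{l^2},\qquad\omega\leq\frac{\theta^2r^{l+1}}{4m}.
\end{equation}

\subsection{PCA and orthonormalization}\label{subsec:pca}

\begin{proposition}\label{prop:step1}
We have $\W(\mu_\Xt,\mu)\leq2\omega$, and every $x\in X$ satisfies
\[
\dist(\Mh x,\Ot)\leq\sqrt2\,\frac{\dH(X|\O)}{\smin}+4\sqrt m\,\omega.
\]
\end{proposition}

\begin{proof}
Let $(x_0,y_0)$ be an optimal coupling of $\mu_X$ and $\mu_\O$. Define $P,Q\colon\R^n\to L^2$ by $P\xi=\langle x_0,\xi\rangle$ and $Q\xi=\langle y_0,\xi\rangle$. Then $P^*P=\Sigma[\mu_X]$, $Q^*Q=\Sigma[\mu_\O]$ and $\|P-Q\|=\omega\smin$. By Weyl's inequality, $m$ singular values of $P$ are at least $(1-\omega)\smin$, and the others are at most $\omega\smin$. Since $\omega\leq1/4$, the threshold $\sqrt\epsilon$ separates these two groups, and $\|\Mh\|_\op\leq\sqrt2/\smin$.

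Let $f$ be an odd $(2/\smin)$-Lipschitz function that equals $0$ on $[0,\omega\smin]$ and $1$ on $[(1-\omega)\smin,\infty)$. Then $P\Mh$ and $QM$ are obtained by applying $f$ to the singular values of $P$ and $Q$. For symmetric matrices $A,B$, with orthonormal eigenbases $(u_i),(v_j)$ and eigenvalues $(\alpha_i),(\beta_j)$, we have
\[
\|f(A)-f(B)\|^2=\sum_{i,j}\big(f(\alpha_i)-f(\beta_j)\big)^2\langle u_i,v_j\rangle^2\leq\frac{4}{\smin^2}\|A-B\|^2.
\]
Apply this to the finite-rank operators $\left(\begin{smallmatrix}0&P^*\\P&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&Q^*\\Q&0\end{smallmatrix}\right)$. We get $\|\Mh x_0-My_0\|_{L^2}=\|P\Mh-QM\|\leq2\omega$, which is the first claim. Next, by \eqref{eq:isotropy},
\[
\|(\Mh-M)M^+\|=\|(\Mh-M)y_0\|_{L^2}\leq\|\Mh(y_0-x_0)\|_{L^2}+2\omega\leq4\omega.
\]
For the second claim, take $y\in\O$ nearest to $x$ and write $\Mh x-My=\Mh(x-y)+(\Mh-M)M^+My$, where $|My|=\sqrt m$.
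\end{proof}

\subsection{Analysis of \texttt{LiePCA}}

We begin on the orbit itself. For $y\in\Ot$, let $v(s)=\mu\{z\mid|z-y|\leq s\}$, which does not depend on $y$, and let
\[
C_y=\int_{|z-y|\leq r}(z-y)(z-y)^\top\dd\mu(z).
\]

\begin{lemma}\label{lem:volume}
On $(0,\tau]$, the function $v(s)/s^{2l}$ is non-increasing, and $v(s)\geq(s/\rho)^l$.
\end{lemma}

\begin{proof}
On the level set $|z-y|=s$ of $\Ot$, the gradient of $z\mapsto|z-y|$ has length $u=|T_z(z-y)|/s$. By \eqref{eq:reach}, $3/4\leq u^2\leq1$. With the area of this level set divided by $\vol(\Ot)$, the coarea formula and the divergence theorem for the field $T_z(z-y)$ give
\[
sv'(s)=\int_{|z-y|=s}\frac su,\qquad
\int_{|z-y|=s}su=\int_{|z-y|\leq s}\big(l+\langle\kappa(z),z-y\rangle\big)\,\dd\mu(z).
\]
As $|\langle\kappa(z),z-y\rangle|\leq ls^2/(2\tau^2)$ by \eqref{eq:reach}, we obtain
\[
l\Big(1-\frac{s^2}{2\tau^2}\Big)\leq\frac{sv'(s)}{v(s)}\leq2l.
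\]
The upper bound is the first claim. Let $V_l\geq(2/\sqrt l)^l$ be the volume of the unit $l$-ball. Since $v(s)/s^l\to V_l/\vol(\Ot)$ as $s\to0$, the lower bound integrates to $v(s)\geq e^{-l/4}V_ls^l/\vol(\Ot)\geq(s/\rho)^l$.
\end{proof}

The next lemma is the main step. Its second estimate does not involve $\tau$.

\begin{lemma}\label{lem:parts}
There is a number $c\geq r^2v(r)/(4l)$ such that, for all $y\in\Ot$ and $A\in\fk$,
\[
\|c^{-1}C_y-T_y\|_\op\leq4lr/\tau,\qquad|c^{-1}C_yAy-Ay|\leq r\|A\|.
\]
\end{lemma}

\begin{proof}
Put $\psi(z)=\frac12\max(r^2-|z-y|^2,0)$ and $c=\int\psi\,\dd\mu=\int_0^rsv(s)\,\dd s$. Lemma \ref{lem:volume} gives $c\geq r^2v(r)/(2l+2)\geq r^2v(r)/(4l)$.

By the divergence theorem, $\int(\nabla f+f\kappa)\,\dd\mu=0$ for every Lipschitz function $f$ on $\Ot$. Applied to the coordinates of $\psi(z)(z-y)$, this reads
\[
\int_{|z-y|\leq r}T_z(z-y)(z-y)^\top\dd\mu(z)=\int\psi(z)\big(T_z+\kappa(z)(z-y)^\top\big)\,\dd\mu(z).
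\]
By \eqref{eq:reach}, in operator norm, the left side is within $r^3v(r)/(2\tau)\leq2lcr/\tau$ of $C_y$, and the right side is within $(l+1)cr/\tau$ of $cT_y$. This proves the first estimate.

For the second, we may replace $A$ by $A\Pi$ and so assume $A\in\s$. The flow $e^{tA}$ preserves $\mu$. Hence the derivative of $\psi(z)(z-y)$ along the field $Az$ has integral zero. Since $A$ is skew-symmetric, $\langle z-y,Az\rangle=\langle z-y,Ay\rangle$, and we obtain the identity
\begin{equation}\label{eq:key}
C_yAy=\int\psi(z)Az\,\dd\mu(z)=cAy+A\int\psi(z)(z-y)\,\dd\mu(z).
\end{equation}
The last integral has length at most $cr$.
\end{proof}

We now turn to the data. Let $(x,y)$ be an optimal coupling of $\mu_\Xt$ and $\mu$, so that $\|x-y\|_{L^2}\leq2\omega$.

\begin{lemma}\label{lem:normal}
Outside an event of probability at most $\theta^2/(4m)$, we have, for all $A\in\fk$,
\[
\|\Nh_x-N_y\|_\op\leq8lr/\tau+2\theta,\qquad|\Nh_xAy|\leq2(r+\theta)\|A\|.
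\]
\end{lemma}

\begin{proof}
Put $a=\theta/(56l^2\sqrt m)$, and call a pair $(x,y)$ \emph{good} if $|x-y|\leq ar$. By Markov's inequality and \eqref{eq:small}, the other pairs have probability $q\leq(28l^2\theta r^l)^2/m\leq\theta^2/(4m)$. With Lemma \ref{lem:volume}, we also get $q/v(r)\leq(28l^2\theta)^2\,90^{-l}/m\leq a$.

Fix a good pair $(x,y)$, and let $(x',y')$ be an independent copy of the coupling. Let $F(\xi)=\xi\xi^\top$ if $|\xi|\leq r$, and $F(\xi)=0$ otherwise. Then $\Ch_x-C_y$ is the expectation of $F(x'-x)-F(y'-y)$, a matrix whose operator norm is always at most $r^2$. If $(x',y')$ is good, the two arguments differ by at most $2ar$. The norm is then zero when $|y'-y|>r+2ar$, and at most $4ar^2$ when $|y'-y|\leq r-2ar$. By Lemma \ref{lem:volume}, the annulus in between has mass at most $\big((1+2a)^{2l}-(1-2a)^{2l}\big)v(r)\leq9la\,v(r)$. Therefore
\begin{equation}\label{eq:variance}
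\|\Ch_x-C_y\|_\op\leq(a+4a+9la)\,r^2v(r)\leq56l^2ac=c\theta/\sqrt m.
\end{equation}
With Lemma \ref{lem:parts}, this gives $\|c^{-1}\Ch_x-T_y\|_\op\leq4lr/\tau+\theta\leq1/2$. So the eigenvalues of $c^{-1}\Ch_x$ on the image of $\Nh_x$ are at most $1/2$, and
\[
|\Nh_x\xi|\leq2\,|\xi-c^{-1}\Ch_x\xi|\qquad\text{for all }\xi\in\R^n.
\]
Taking $\xi$ tangent at $y$ gives the first claim, because $\|\Nh_x-N_y\|_\op=\|\Nh_xT_y\|_\op$ for projections of equal rank. Taking $\xi=Ay$ gives the second, by Lemma \ref{lem:parts}, \eqref{eq:variance} and $|Ay|\leq\sqrt m\|A\|$.
\end{proof}

\begin{proposition}\label{prop:step2}
We have $\|\Lambda-\Lambda_\Ot\|_\op\leq\rho\zeta$, and $\|\Lambda(A)\|\leq3\zeta\|A\|/m$ for all $A\in\fk$.
\end{proposition}

\begin{proof}
Put $x^*=\sqrt m\,x/|x|$, with $x^*=0$ if $x=0$. Then $|x^*-y|\leq2|x-y|$. Define maps from $\Mat$ to square-integrable random vectors by $LA=\Nh_xAx^*$ and $L_0A=N_yAy$. As in \eqref{eq:ideal}, we have $m\Lambda=L^*L$ and $m\Lambda_\Ot=L_0^*L_0$. By \eqref{eq:isotropy}, $\|L_0\|_\op\leq1$.

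Let $\|A\|=1$. Replacing $x^*$ by $y$ changes $LA$ by at most $4\omega\leq\theta/2$ in $L^2$. The vectors $\Nh_xAy$ and $(\Nh_x-N_y)Ay$ have length at most $\sqrt m$, so the exceptional event of Lemma \ref{lem:normal} contributes at most $\theta/2$ to their $L^2$ norms. That lemma and \eqref{eq:isotropy} now give
\[
\|L-L_0\|_\op\leq8lr/\tau+3\theta\leq\rho\zeta/3,\qquad\|LA\|_{L^2}\leq2r+3\theta\leq2\zeta\quad\text{if }A\in\fk.
\]
In particular $\|L\|_\op\leq3/2$, and both claims follow.
\end{proof}

\subsection{Stability of minimization problems}\label{subsec:min}

We first locate the Lie algebra $\hh$, and then the group $\Hh$. Put
\[
\eta=\frac{\lambda b^2}{m\rho\sqrt d}=2^{9/2}\,\frac{\sqrt d\,\zeta}{m\lambda}.
\]
Since $0<b^2\leq R\leq d$, we have $\eta<\sqrt R/m$.

\begin{proposition}\label{prop:step3}
The output of Step 3 or Step 3' satisfies $\Delta(\hh|\s)\leq\eta$.
\end{proposition}

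\begin{proof}
Call a $d$-dimensional subspace $E\subset\Mat$ \emph{cheap} if $\|\Lambda\Pi[E]\|\leq3\sqrt d\,\zeta/m$. By Proposition \ref{prop:step2}, a candidate contained in $\fk$ is cheap. By minimality, so are the output of Step 3 and the span of $d$ bottom eigenvectors of $\Lambda$. The same proposition gives $\|\Lambda(A)\|\geq(\lambda-\rho\zeta)\|A\|\geq\frac23\lambda\|A\|$ for $A\in\fk^\bot$. Hence a cheap subspace $E$ satisfies
\[
\tfrac23\lambda\,\Delta(E|\fk)\leq\big\|\Lambda\Pi[\fk^\bot]\Pi[E]\big\|\leq\big\|\Lambda\Pi[E]\big\|+\big\|\Lambda\Pi[\fk]\Pi[E]\big\|\leq6\sqrt d\,\zeta/m,
\]
so that $\Delta(E|\fk)\leq\eta/2$. For Step 3, we conclude with \eqref{eq:skew}.

For Step 3', recall that $\fk=\s$ is a candidate and that $m=n$, so $\eta<1$. Let $E$ be the span of the $d$ eigenvectors. Taking skew-symmetric parts is a contraction that fixes $\s$, so $\Delta(\s|E')\leq\Delta(\s|E)\leq\eta/2$. As this is less than $1$, we have $\dim E'=d$. Now $\hh$ is at least as close to $E'$ as $\s$ is, and the triangle inequality concludes.
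\end{proof}

The next two lemmas express the balance between diameter and rigidity described in the introduction.

\begin{lemma}\label{lem:diameter}
Let $\h$ be a closed subalgebra of $\so(n)$, of rank $k$ and height $w$. Every element of $\exp(\h)$ can be written $e^A$ with $A\in\h$ and $\|A\|\leq\pi w\sqrt{kn}$.
\end{lemma}

\begin{proof}
Write the element as $e^A$, with $A$ in the Lie algebra $\ft$ of a maximal torus. Let $\mathcal{A}$ be the set of integral matrices of $\h$ with operator norm at most $w$. It is compact, symmetric, invariant under conjugation by $\exp(\h)$, and it spans $\h$. If $Z\in\ft$ and $B$ maximizes $\langle\cdot,Z\rangle$ on $\mathcal{A}$, then differentiating along conjugations gives $[B,Z]=0$. When $Z$ is regular, this forces $B\in\ft$. By density, $\langle\cdot,Z\rangle$ has the same maximum on $\mathcal{A}\cap\ft$ as on $\mathcal{A}$ for every $Z\in\ft$. This maximum is positive for $Z\neq0$, so $\mathcal{A}\cap\ft$ contains a basis $B_1,\dots,B_k$ of $\ft$.

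Since $e^{2\pi B_i}=I$, we may subtract from $A$ integer multiples of $2\pi B_k,\dots,2\pi B_1$, in this order. We choose them so that the coordinate of $A$ in the $i$-th Gram--Schmidt direction has modulus at most $\pi\|B_i\|\leq\pi w\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:height}
If a candidate $\h$ for $G$ has height $w$, then
\[
\Rig(\SO(2),n,\wmax)\leq\frac{3}{nw^2},\qquad\Rig(G,n,\wmax)\leq\frac{dn^2}{w^2}.
\]
\end{lemma}

\begin{proof}
Let $j=\lfloor n/2\rfloor\geq n/3$. Consider the block-diagonal integral matrices $A$ and $B$ whose $j$ weights are $(w,\dots,w)$ and $(w,\dots,w,w-1)$. The line $\R A$ is a candidate for $\SO(2)$, and $\R B$ contains no conjugate of it. This is clear from the spectra if $j\geq2$; if $j=1$, then necessarily $w=1$ and $B=0$. The first bound follows, since $\Delta(\R A|\R B)^2\leq\|A-B\|^2/\|A\|^2=1/(jw^2)$.

The second bound follows from $\Rig(G,n,\wmax)\leq d$ if $w\leq n$, so suppose $w>n$. We approximate $\h$ by a subalgebra of smaller height. The algebra $\h$ is the orthogonal sum of its center and of the closed semisimple subalgebra $[\h,\h]$. The latter is spanned by conjugates of coroots. By the representation theory of $\mathfrak{su}(2)$, these are integral matrices of operator norm at most $n-1\leq w-1$.

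Let $(Z_p)$ be an orthonormal basis of the center. Define $Z_p'$ by rounding each eigenvalue of $Z_p$ to the nearest multiple of $i/(w-1)$, with ties broken toward zero. Then $Z_p'$ is a real odd polynomial in $Z_p$, so it is skew-symmetric and commutes with $\h$ and with the other rounded matrices. Moreover, $(w-1)Z_p'$ is integral with operator norm at most $w-1$, and $\|Z_p-Z_p'\|^2\leq n/(2w-2)^2\leq n/w^2$. Thus $[\h,\h]$ and the $Z_p'$ span a closed subalgebra $\fa$ of dimension at most $d$ and height less than $w$. Such an algebra contains no conjugate of $\h$, and $\Delta(\h|\fa)^2\leq dn/w^2$.
\end{proof}

\begin{proposition}\label{prop:groups}
Put $\delta=3\lambda b/\rho$ in the general case and $\delta=3b/\rho$ in the transitive case. Every element of $\Hh$ is within $\delta$ of $S$. In the transitive case, every element of $\exp(\s)$ is also within $\delta$ of $\Hh$.
\end{proposition}

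\begin{proof}
Let $w$ and $k\leq\min(d,n/2)$ be the height and rank of $\hh$. Write $h\in\Hh$ as $e^A$ by Lemma \ref{lem:diameter}, and let $B$ be the projection of $A$ on $\s$. By \eqref{eq:exp}, Proposition \ref{prop:step3} and $b\leq\sqrt R$,
\[
\|h-e^B\|\leq\pi w\sqrt{kn}\,\eta\leq\frac{\pi\sqrt{kn}\;w\sqrt R}{m\sqrt d}\cdot\frac{\lambda b}{\rho}.
\]
By Lemma \ref{lem:height}, the first factor is at most $\pi\sqrt3/m\leq3$ in the general case. In the transitive case, where $m=n$, it is at most $\pi n/\sqrt2\leq3/\lambda$. In that case $\s$ is a candidate and $\Delta(\s|\hh)=\Delta(\hh|\s)$, so we may also exchange the roles of $\hh$ and $\s$.
\end{proof}

The last lemma is needed only for the conjugacy statement in the general case.

\begin{lemma}\label{lem:averaging}
A compact subgroup $H\subset\Ort(n)$ with $\max_{h\in H}\dist(h,S)<\tau\lambda/90$ is conjugate to a subgroup of $S$.
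\end{lemma}

\begin{proof}
Put $K=1/(\tau\lambda)$. For $g\in S$, Equations \eqref{eq:ideal}, \eqref{eq:reach} and \eqref{eq:isotropy} give
\[
\lambda\dist(g-I,\fk)^2\leq\frac1m\int\frac{|gy-y|^4}{4\tau^2}\,\dd\mu(y)\leq\frac{\|g-I\|^4}{4\tau^2}.
\]
The same holds for $g^\top=g^{-1}$. By \eqref{eq:skew}, the skew-symmetric part of $g-I$ is therefore within $\|g-I\|^2/(\tau\sqrt{2\lambda})$ of $\s$. Its symmetric part is $-\frac12(g-I)^\top(g-I)$. As $\lambda\leq1/2$, we obtain
\begin{equation}\label{eq:flat}
\dist(g-I,\s)\leq K\|g-I\|^2\qquad\text{for }g\in S.
\end{equation}

Replace $H$ by a conjugate that minimizes $t=\max_{h\in H}\dist(h,S)$, and suppose $t>0$. Choose measurably a nearest point $p_h\in S$ to each $h\in H$. By the normal form of orthogonal matrices, $h=e^{A_h}p_h$ with $A_h\in\so(n)$ and $\|A_h\|\leq2t$. For $g,h\in H$,
\[
e^{-A_{gh}}\,e^{A_g}\,e^{p_gA_hp_g^{-1}}=p_{gh}\,p_h^{-1}p_g^{-1}
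\]
belongs to $S$ and is within $6t$ of $I$. By \eqref{eq:exp} and \eqref{eq:flat}, the sum of the three exponents is within $(18+36K)t^2$ of $\s$. Average over $h$ with the Haar measure, and let $\bar A$ be the mean of $A_h$. We find that $D=-\bar A+A_g+p_g\bar Ap_g^{-1}$ is within $(18+36K)t^2$ of some $B\in\s$. By \eqref{eq:exp} again,
\[
e^{-\bar A}g\,e^{\bar A}p_g^{-1}=e^{-\bar A}\,e^{A_g}\,e^{p_g\bar Ap_g^{-1}}
\]
is within $36t^2$ of $e^D$, and hence within $90Kt^2<t$ of $e^B\in S$. This holds for every $g\in H$, so the conjugate $e^{-\bar A}He^{\bar A}$ contradicts the minimality of $t$.
\end{proof}

\subsection{Consistency of the algorithm}

\begin{theorem}\label{th:main}
Let $G$ be a compact Lie group of dimension $d$, and let $\O$ be an orbit, of dimension $l\geq1$, of an almost-faithful representation $\phi$ in $\R^n$, not necessarily orthogonal. Let $X\subset\R^n$ be finite, and let $\wmax$ be such that $\sym(\Ot)$ contains a candidate for $G$. With the constants defined at the start of this section, run \texttt{LieDetect} with any $x\in X$ and with
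\[
\epsilon\in\Big((2\upsilon+\omega)\omega\smin^2,\ \tfrac12\smin^2\Big],\qquad
r\in\Big[(4/\gamma)^{2/(l+1)}\,\widetilde\omega^{1/(l+1)},\ \gamma\Big].
\]
\begin{itemize}
\item \textbf{General and transitive cases.} The algebra $\hh$ is conjugate to a subalgebra of $\sym(\Ot)$, and hence, under $\GL_n(\R)$, to a subalgebra of $\sym(\O)$. Moreover,
\begin{equation}\label{eq:hausdorff}
\dH(\Oh_x|\Ot)\leq2^{1/2}\,\frac{\dH(X|\O)}{\smin}+2^{9/4}\,\frac{(nd\rho)^{1/2}}{\lambda}\bigg(r+4\Big(\frac{\widetilde\omega}{r^{l+1}}\Big)^{1/2}\bigg)^{1/2}.
\end{equation}
\item \textbf{Transitive case.} The representations $\widehat\phi$ and $\phi$ are orbit-equivalent, that is, $\hh$ and $\dd\phi(\g)$ are conjugate under $\GL_n(\R)$. Moreover,
\begin{equation}\label{eq:wasserstein}
\W(\mu_\Oh,\mu_\Ot)\leq2^{9/4}\,\frac{(d\rho)^{1/2}}{\lambda}\bigg(r+4\Big(\frac{\widetilde\omega}{r^{l+1}}\Big)^{1/2}\bigg)^{1/2}.
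\end{equation}
If $\O$ is connected, the bound \eqref{eq:hausdorff} also holds for $\dH(\Oh_x,\Ot)$.
\end{itemize}
\end{theorem}

\begin{proof}
The condition on $r$ says that $r\leq\gamma$ and $4\theta\leq\gamma$. Thus $\zeta\leq2\gamma$, which is the inequality $b^2\leq R$, and \eqref{eq:hyp} holds. We have $\delta\leq b/2$ in Proposition \ref{prop:groups}. We also have $4\omega\leq b/2$, since $8\omega\leq\zeta\leq b$ by \eqref{eq:small}.

\medskip\noindent\underline{Conjugacy.}
In the general case $b^2\leq R\leq1$, so $\delta\leq3\lambda/\rho\leq\tau\lambda/96$. By Lemma \ref{lem:averaging}, $\hh$ is conjugate to a subalgebra of $\s$. In the transitive case $\Delta(\hh|\s)^2\leq\eta^2<R$, and the definition of $R$ gives the same conclusion. There, equality of dimensions shows that $\hh$ is conjugate to $\s=\sym(\Ot)$ and that $\sym(\O)=\dd\phi(\g)$. This is the orbit-equivalence.

\medskip\noindent\underline{Hausdorff distance.}
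Let $y\in\Ot$ be nearest to $\Mh x$. If $h\in\Hh$ and $g\in S$ satisfy $\|h-g\|\leq\delta$, then Proposition \ref{prop:step1} gives
\[
|h\Mh x-gy|\leq|\Mh x-y|+\sqrt m\,\delta\leq\sqrt2\,\frac{\dH(X|\O)}{\smin}+\sqrt m\,b.
\]
By Proposition \ref{prop:groups}, every $h\in\Hh$ admits such a $g$, which proves \eqref{eq:hausdorff}. In the transitive case, every $g\in\exp(\s)$ admits such an $h$. If $\O$ is connected, then $\exp(\s)y=\Ot$, and the two-sided bound follows.

\medskip\noindent\underline{Wasserstein distance.}
Let $(x',y')$ be an optimal coupling of $\mu_\Xt$ and $\mu$. Let $h$ be an independent Haar-distributed element of $\Hh$, and let $p_h\in S$ be a nearest point to $h$, chosen measurably. Then $hx'$ has law $\mu_\Oh$ and $p_hy'$ has law $\mu$. By \eqref{eq:isotropy},
\[
\|hx'-p_hy'\|_{L^2}\leq\|x'-y'\|_{L^2}+\|(h-p_h)y'\|_{L^2}\leq2\omega+\delta\leq b.\qedhere
\]
\end{proof}

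\begin{remark}[Comparison of the bounds]
Equation \eqref{eq:hausdorff} is the bound of \cite{ET} in the general case. In the transitive case, the bounds stated there are $(1+2^{-1/2})\dH(X|\O)/\smin+\sqrt{2n}\,b$ and $2^{-1/2}\omega+\sqrt{2n}\,b$, and both exceed ours. The original statement also assumes
\[
\omega<\frac{(\upsilon^2+1/2)^{1/2}-\upsilon}{3(n+1)\smax^2/\smin^2},\qquad
\widetilde\omega\leq\min\bigg\{(6\rho)^{-3(l+1)},\ \frac{\gamma^{l+3}}{16},\ \Big(\frac{\gamma}{(6\rho)^2}\Big)^{l+1}\bigg\},
\]
and requires $(6\rho)^2\widetilde\omega^{1/(l+1)}\leq r\leq(6\rho)^{-1}$. We did not need these conditions. It further asserts that admissible parameters exist under them. This is immediate: the condition on $\omega$ gives $(2\upsilon+\omega)\omega<1/2$, and $r=\gamma$ meets all the constraints because $\gamma\leq(6\rho)^{-1}$.
\end{remark}

\begin{remark}[The three conventions]\label{rem:conventions}
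(a) The statement in \cite{ET} attaches $\lambda$ to the operator $\Lambda_\O$, but its proof uses $\lambda$ as the gap of $\Lambda_\Ot$, the operator that Step 2 estimates. We follow the proof, and we do not claim the theorem with the gap $\lambda_\O$ of $\Lambda_\O$ when that gap is larger. Our argument works with any positive lower bound on $\lambda$, and one such bound is $\chi^{-4}\lambda_\O$, where $\chi=\smax/\smin$. Indeed, $M+\smin^{-1}(I-\Pi)$ maps $\O$ to $\Ot$ and has condition number $\chi$. Conjugating by it changes the quadratic form of the operator, and the squared distance to its kernel, by factors of at most $\chi^2$ each.

(b) In \cite{ET}, the stated condition on $\wmax$ is that $\sym(\O)$ be spanned by matrices with integer weights at most $\wmax$. In the transitive case with $G$ connected, this says that $\sym(\Ot)$ is a candidate, which is our condition. In any case our condition loses nothing. Conjugates of candidates are candidates, so without it no output of the algorithm could be conjugate into $\sym(\Ot)$.

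(c) In \cite{ET}, the groups $\widehat\phi(G)$ and $\exp(\hh)$ are identified, which presumes connectedness. Some such assumption is necessary. Let $g\in\Ort(2)$ act on $\R^3$ as $g\oplus\det g$. The orbit of $(\sqrt2,0,1)$ is already orthonormalized, falls in the transitive case, and consists of two circles at distance $2$. Since $\Oh_x$ is connected, $\dH(\Oh_x,\Ot)\geq1$. Yet the right side of \eqref{eq:hausdorff} can be made arbitrarily small, by taking $r$ small and then a fine sample $X\subset\O$.
\end{remark}

\section{Conclusion}

The proof rests on the identity \eqref{eq:key}, which makes \texttt{LiePCA} accurate on the true symmetries, and on the balance between Lemmas \ref{lem:diameter} and \ref{lem:height}. It also shows where the square root in \eqref{eq:hausdorff} comes from. The error on the Lie algebra is linear in $\zeta$, and so is the bound $\pi w\sqrt{kn}\,\eta$ on the group. The square root appears only when the height $w$ is eliminated from this bound. Like the original theorem, ours assumes that Step 3 is solved exactly, and the convergence of the gradient descent used in practice is not addressed here.

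\end{document}
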